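# Primitive links and the dimensionality of density time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time series of density functions are often transformed before their dimension is estimated, the square root and the logarithm being common choices. Each choice comes with the assumption that the transformed curves lie in a finite-dimensional space. We determine when two such assumptions can hold together. For continuous random curves that have atomless values and are not piecewise additive, the analytic transformations giving a finite dimension are exactly the polynomials in one function, which is unique up to an affine map. The dimension may be unknown, the curves may be rough, and the scores may have a singular law. For power transformations of positive densities there is no additive exception: unless the series visits only finitely many densities, the exponents giving a finite dimension, if any, are the positive integer multiples of one number. A consistent estimator of this number is provided.

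## 1 Introduction

Distributions that evolve in time arise in finance, demography and the environmental sciences, and it is convenient to treat their densities as a time series of curves. Densities are nonnegative and integrate to one, and linear methods need not respect these constraints. The usual remedy is to change the scale. Proposals include square roots (Pinheiro and Vidakovic 1997), centered logarithms (Hron et al. 2016) and other maps into a Hilbert space (Petersen and Müller 2016; Kokoszka et al. 2019).

We work with the notion of dimension studied by Hall and Vial (2006) and Bathia et al. (2010), in which the curves of interest lie in a finite-dimensional affine space. Horta and Ziegelmann (2018) apply it to densities $f_t$. Fonseca and Pinheiro (2018) develop a wavelet version of the estimator and suggest applying it to $\sqrt{f_t}$, while their data analysis applies it to logarithms of fertility curves. This raises a question that comes before estimation. *For a given time series, which functions $\psi$ make $\psi(f_t)$ finite dimensional?* If $h$ does, then so does every polynomial in $h$. The problem is whether anything else can happen.

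Related questions appear in several areas. Lyu and Fu (2022) identify the links of a post-nonlinear mixture up to affine maps, when the latent dimension is given, the mixing matrix is generic and enough latent components vary freely. Guillot et al. (2017) study entrywise functions that keep the rank small for all positive semidefinite matrices of a given rank. Neither kind of freedom is available here: there is a single process, and the scores of $\sqrt{f_t}$, for instance, lie on a sphere.

For a single kernel, the results we know concern particular functions. In the line of work started by Umehara (1988), Cheng et al. (2017) treat the logarithm of an analytic Hermitian kernel, and Zhang and Ji (2022) treat, among other cases, negative powers of polynomial kernels. The closest result is Lemma 3.2 of Park (2026): if a nonvanishing holomorphic kernel and an irrational power of it both have finite rank, then the kernel has rank one.

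In this paper we answer the question for all analytic $\psi$ at once. Theorem 1 shows that, under two mild conditions,

$$\psi(f_t)\text{ is finite dimensional}\iff\psi\text{ is a polynomial in }h,$$

for a single function $h$, which we call the *primitive link*. The conditions hold whenever $(f_t(x),f_t(x'))$ has a joint density for almost all $(x,x')$. The main condition excludes curves that are piecewise of the form $\phi(a_t+b(x))$, and it cannot be dropped. Theorem 2 treats the Box and Cox (1964) family under no such condition. In particular, if $f_t$ is finite dimensional with absolutely continuous scores, then $\sqrt{f_t}$ is infinite dimensional.

Section 2 defines the dimension under a link, and Section 3 collects the tools. Section 4 describes power transformations and additive curves. The results are stated and proved in Section 5 and applied to estimation in Section 6. Section 7 contains final remarks.

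## 2 Functional dimension under a link

Let $I$ be a compact interval and $J$ an open interval. Let $\{f_t\}$ be a strictly stationary sequence of random continuous functions from $I$ to $J$. We write $P$ for the law of $f_t$ and $S$ for its support in $C(I,J)$, with the uniform metric. For densities we usually take $J=(0,\infty)$.

A *link* is a continuous function $\psi:J\to\mathbb R$, not necessarily monotone. Its dimension $d(\psi)\in\{0,1,\dots,\infty\}$ is the least dimension of an affine subspace of $C(I)$ that contains $X_t=\psi(f_t)$ almost surely. When $X_t$ has second moments, this is the number of terms in the Karhunen–Loève expansion

$$X_t(x)=\mu(x)+\sum_{j=1}^{d(\psi)}\xi_{tj}\varphi_j(x).\tag{1}$$

Bathia et al. (2010) recover it from the nonzero eigenvalues of $K=\sum_{k=1}^pM_kM_k^*$, where $M_k$ is the operator with kernel $\mathrm{Cov}\{X_t(x),X_{t+k}(x')\}$.

The *rank* of a function $G$ on a product of two sets, written $\operatorname{rk}G$, is the dimension of the span of its rows. It is also the least $r$ for which $G$ is a sum of $r$ products of a function of the first variable and a function of the second. Let $r(\psi)$ be the rank of $(g,x)\mapsto\psi(g(x))$ on $S\times I$. Finite-dimensional subspaces are closed, so

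$$d(\psi)\le r(\psi)\le d(\psi)+1.$$

Sums and products of finite-rank kernels have finite rank. Hence

$$\mathcal A=\{\psi\text{ real analytic on }J:\ d(\psi)<\infty\}$$

is an algebra containing the constants. Our aim is to describe it.

## 3 Analytic kernels of finite rank

Let $F(s,w)$ be real analytic on a product of intervals, or holomorphic on a product of discs. Subscripts denote partial derivatives. We call $F$ *additive* if, identically,

$$F_s(s,w)F_s(s',w')F_w(s,w')F_w(s',w)=F_w(s,w)F_w(s',w')F_s(s,w')F_s(s',w).\tag{2}$$

This says that either $F_sF_w\equiv0$ or $F_s/F_w$ has the form $\alpha(s)/\beta(w)$. It is the classical criterion for a local representation $F=\phi(a(s)+b(w))$, known in the analysis of variance as removable interaction (Scheffé 1959). Whether $F$ is additive does not change if we shrink the domain or compose $F$ with a nonconstant analytic function. Kernels of rank one are additive.

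Finite rank gives a differential equation for the link. Suppose that $F_sF_w\ne0$ at $(s_0,w_0)$, that $\psi$ is smooth and that $\operatorname{rk}\psi(F)\le r$. The functions $\partial_w^j[\psi(F)](\cdot,w_0)$, $0\le j\le r$, lie in a space of dimension at most $r$. So for some $m\le r$ and constants $c_j$,

$$\Big(\partial_w^m+\sum_{j<m}c_j\partial_w^j\Big)\psi(F)\Big|_{w=w_0}=0.\tag{3}$$

In the coordinate $y=F(s,w_0)$ this is a linear differential equation for $\psi$. Its coefficients are analytic in $y$ and affine in the $c_j$, and the leading one is $F_w^m\ne0$.

We use the following standard facts. All varieties are complex.

1. The Zariski closure of the image of a disc under a holomorphic map is irreducible, and the image of any smaller disc is dense in it. A product of Zariski dense sets is Zariski dense in the product. An irreducible variety is not a countable union of proper closed subsets.

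2. A *Nash function* on a connected open set of smooth points of an irreducible variety is a holomorphic function that is algebraic over the rational functions. Nash maps are stable under differentiation, composition and the implicit function theorem. A Nash function that vanishes on a Zariski dense set vanishes identically, as one sees from the constant term of its minimal polynomial.

3. The normalization of an irreducible affine variety is an affine variety mapping onto it. Smooth varieties and products of normal varieties are normal, that is, their coordinate rings are integrally closed.

4. A regular 1-form on a smooth variety is *logarithmic* if it has logarithmic poles along the boundary of a normal crossings compactification. This does not depend on the compactification, and such forms pull back to such forms under morphisms (Deligne 1971, §3.2; Iitaka 1982, Chapter 11). Using a product compactification, one sees that a logarithmic 1-form on $U\times V$ is the sum of a form on $U$ and a form on $V$.

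5. A *cell* is a real analytic submanifold of $\mathbb R^r$ that is a point or is analytically diffeomorphic to an open cube. The zeros of a nonzero analytic function $G$ on a connected open subset of a cell are covered by countably many cells of smaller dimension. Indeed, each zero lies in one of the hypersurfaces $\{\partial^\alpha G=0,\ \nabla\partial^\alpha G\ne0\}$.

## 4 Two cases of special interest

### 4.1 Powers of a density

Let $f_t$ be a positive density. Write $d_\lambda$ and $r_\lambda$ for the dimension and rank under the link $y^\lambda$, read as $\log y$ when $\lambda=0$, and put

$$\Lambda=\{\lambda\in\mathbb R:d_\lambda<\infty\}.$$

Horta and Ziegelmann (2018) assume $1\in\Lambda$, and the square root proposal assumes $1/2\in\Lambda$. Centering the logarithm changes its rank by at most one, so that scale corresponds to $0\in\Lambda$.

Squaring does not always increase the dimension. Coppersmith and Davenport (1991) found that

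$$Q(y)=(1+2y-2y^2+4y^3-10y^4+50y^5+125y^6)(1-110y^6)$$

has 13 terms while $Q^2$ has 12. Let $f_t(x)\propto Q(\vartheta_tx)^2$ on $[0,1]$, with $\vartheta_t$ uniform on $[0,0.1]$. Then $r_{1/2}=13$ and $r_1=12$, so $d_{1/2}\ge12>11=d_1$. The primitive scale therefore cannot be found by minimizing the dimension.

### 4.2 Additive curves

Give $S\times I$ the product of $P$ and Lebesgue measure. A measurable rectangle $S'\times I'$ is *additive* if

$$g(x)=\phi(a(g)+b(x)),\qquad g\in S',\ x\in I',$$

for some real functions $a,b$ and some $\phi$ analytic on an open interval. The series is *piecewise additive* if countably many additive rectangles cover almost all of $S\times I$. We consider two conditions.

**C1.** For each $y\in J$, $P\{f_t(x)=y\}=0$ for almost every $x$.

**C2.** The series is not piecewise additive.

Both hold if $(f_t(x),f_t(x'))$ has a joint density for almost all $(x,x')$. This is clear for C1. For C2, an additive rectangle of positive measure would place the pair on a smooth curve with positive probability, for all $x,x'\in I'$.

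On an additive rectangle, $\psi(g(x))$ has finite rank whenever $\psi\circ\phi$ is an exponential polynomial, as in the equation of Levi-Civita (1913). This happens for genuine densities. Let $j_0\approx2.405$ be the first positive zero of the Bessel function $J_0$, and put $b(x)=j_0\cos\pi x$, so that $\int_0^1e^{ib(x)}dx=0$. With $\vartheta_t$ uniform on $[-1/2,1/2]$,

$$f_t(x)=1+\cos\{b(x)-\vartheta_t\}\tag{4}$$

is a positive density on $[0,1]$ satisfying C1. For $0<\nu\le1$, the link $\psi_\nu(y)={}_2F_1(-\nu,\nu;1/2;1-y/2)$ is analytic and increasing on $(0,\infty)$, and

$$\psi_\nu(f_t(x))=\cos\{\nu b(x)-\nu\vartheta_t\}.$$

So uncountably many linearly independent links give dimension two. They cannot all be polynomials in one function.

## 5 Theoretical results

Propositions 1–3 concern holomorphic kernels. The first compares a kernel with its powers. The second, which is the central step, shows that links between finite-rank kernels are algebraic outside the additive case. The third shows that these algebraic functions are polynomials in one of them. Propositions 4 and 5 connect such kernels with random continuous curves, and Proposition 6 deals with links that are only continuous. The two theorems follow.

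The device of extending an identity to a Zariski closure is used by Huang and Yuan (2015) and Park (2026). The latter also passes from an arbitrary infinite set to an analytic arc.

**Proposition 1.** *Let $W_1,W_2$ be spaces of holomorphic functions on a disc, of finite dimensions $n_1,n_2$, and let $E\subset\mathbb P(W_1)$ be infinite.*

*(i) Let $\gamma\ne0$. Suppose that for each $[\ell]\in E$ there is a nonzero $k\in W_2$ with $\ell k'=\gamma\ell'k$. Then $\gamma=b/a$ for integers $1\le a<n_1$ and $1\le b<n_2$. If $E$ is Zariski dense in $\mathbb P(W_1)$, one may take $a=1$.*

*(ii) It is impossible that for each $[\ell]\in E$ there is $k\in W_2$ with $\ell k'=\ell'$.*

*Proof.* Choose a point $w_0$ at which the Wronskians of $W_1$ and $W_2$ do not vanish. The orders at $w_0$ of the nonzero elements of $W_i$ are then exactly $0,\dots,n_i-1$.

For (i), the equation defines a closed subset of $\mathbb P(W_1)\times\mathbb P(W_2)$. Its projection to $\mathbb P(W_1)$ is closed and infinite, so it meets the hyperplane $\ell(w_0)=0$. Take a solution $(\ell,k)$ with $\ell(w_0)=0$, and let $a,b$ be the two orders. The residues of $k'/k=\gamma\ell'/\ell$ give $b=\gamma a$. If $E$ is dense, the projection is onto and we may choose $\ell$ with a simple zero.

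For (ii), apply the same argument to the equation $\ell e=\tau\ell'$, with $[e:\tau]\in\mathbb P(W_2'\oplus\mathbb C)$, where $W_2'$ is the space of derivatives. We obtain a solution with $\ell(w_0)=0$. Here $\tau\ne0$, since otherwise $e=0$ too. Then $\ell'/\ell=e/\tau$ has no pole at $w_0$, a contradiction. $\square$

If a holomorphic kernel $H$ has finite rank at least two, its rows span infinitely many lines, by Fact 1. Part (i) with $\gamma=m$ then gives

$$\operatorname{rk}H^m\ge m+1,\qquad m\ge1.\tag{5}$$

**Proposition 2.** *Let $F$ be a non-additive holomorphic kernel of finite rank. If $\psi$ is holomorphic on the range of $F$ and $\psi(F)$ has finite rank, then $\psi$ is an algebraic function.*

*Proof.* Suppose that $\psi$ is transcendental. We show that the maps carrying one column of $F$ to another commute, and that this forces additivity. The commutator argument is modeled on Chevalley's theorem that a linear Lie algebra and its algebraic hull have the same derived algebra (Borel 1991, §7).

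*Step 1: an algebraic vector field.* Shrink the domain so that $F_sF_w$ has no zeros. Write $F$ and $\psi(F)$ as bilinear forms in holomorphic vectors $u(s)$ and $v(w)$. We have

$$\psi^{(j)}(F)=(F_s^{-1}\partial_s)^j\psi(F).\tag{6}$$

For fixed $s$ the right side is a rational function of $v(w)$. Hence $y,\psi(y),\psi'(y),\dots$ generate a field of finite transcendence degree. Let $N\ge2$ be the largest integer for which the coordinates of

$$z(y)=(y,\psi(y),\dots,\psi^{(N-2)}(y))$$

are algebraically independent. Then $\psi^{(N-1)}$ is algebraic over them. So for $y_0$ outside a discrete set there is a Nash vector field $\zeta$ near $z(y_0)\in\mathbb C^N$, with first component one, such that $z'(y)=\zeta(z(y))$.

Append finitely many derivatives to $u$, and let $U,V$ be the Zariski closures of the images of $u,v$. By (6),

$$z(F(s,w))=\Phi(u(s),v(w))\tag{7}$$

for a rational map $\Phi$ from $U\times V$ to $\mathbb C^N$, regular at the points in (7).

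Choose $w_0$ so that $v_0=v(w_0)$ is a smooth point of $V$. The map $\Phi(\cdot,v_0)$ is dominant, because its image contains an arc of $z$. It is therefore a submersion on a dense Zariski open set of smooth points. Choose $s_0$ so that $u_0=u(s_0)$ lies in this set and $\zeta$ is defined near $z_0=z(F(s_0,w_0))$. From now on all variables are close to these base points.

Let $\pi$ be a holomorphic submersion to $\mathbb C^{N-1}$ whose fibers are the local trajectories of $\zeta$. The fiber $L$ through $z_0$ is an arc of $z$. It has the following property:

$$\text{every Nash map from a polydisc into }L\text{ is constant.}\tag{8}$$

Otherwise its first coordinate $y$ would be nonconstant along some line. On that line $y$ and $\psi(y)$ would be algebraic functions of one variable, and $\psi$ would be algebraic.

*Step 2: extension to $U$ and $V$.* Fix $w$. The statement that $\partial_w\Phi(u,v(w))$ is parallel to $\zeta(\Phi(u,v(w)))$ is a system of Nash equations in $u\in U$. By (7) it holds at the points $u(s)$, so by Fact 2 it holds for all $u$. Therefore

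$$\pi\Phi(u,v(w))=\pi\Phi(u,v_0).\tag{9}$$

Choose Nash coordinates on $U$ in which $\Phi(\cdot,v_0)$ is a projection with polydiscs as fibers. Let $\sigma$ be a Nash section with $\sigma(z_0)=u_0$, and put

$$\tau_v(z)=\Phi(\sigma(z),v),\qquad v\in V.$$

Since $\tau_{v_0}$ is the identity, $\tau_v$ is locally invertible. Both $\tau_v(z)$ and $\tau_v^{-1}(z)$ are Nash in $(z,v)$.

By (9), $\pi\tau_{v(w)}=\pi$. Thus $d\tau_v(\zeta)$ is parallel to $\zeta\circ\tau_v$ when $v=v(w)$. For fixed $z$ this is a Nash condition on $v$, so it holds for all $v$. Consequently $\pi\tau_v=\bar\tau_v\pi$, where $\bar\tau_v$ is a local biholomorphism close to the identity.

*Step 3: commutation.* The last two identities for $\pi$ give

$$\pi\,\tau_v^{-1}\tau_{v(w)}\tau_v=\pi.$$

Fix $w$ and $z\in L$. The map $v\mapsto\tau_v^{-1}\tau_{v(w)}\tau_v(z)$ is Nash and takes values in $L$. By (8) it equals its value at $v_0$, which is $\tau_{v(w)}(z)$. Define $\gamma_w$ by $\tau_{v(w)}(z(y))=z(\gamma_w(y))$. Taking $v=v(w')$ gives

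$$\gamma_w\circ\gamma_{w'}=\gamma_{w'}\circ\gamma_w.\tag{10}$$

The points $u(s)$ and $\sigma(z(F(s,w_0)))$ lie in the same fiber of $\Phi(\cdot,v_0)$. By (9), $\Phi(\cdot,v(w))$ maps this fiber into $L$, so by (8) it is constant there. Hence

$$F(s,w)=\gamma_w(F(s,w_0)).$$

Put $\eta=\partial_w\gamma_w|_{w=w_0}$. It has no zeros, because $F_w$ has none. Differentiating (10) in $w'$ at $w_0$ yields $\gamma_w'\eta=\eta\circ\gamma_w$. If $\chi'=1/\eta$, it follows that $\chi\circ\gamma_w-\chi$ is a constant $b(w)$. Then $\chi(F(s,w))=\chi(F(s,w_0))+b(w)$, so $F$ is additive, a contradiction. $\square$

Let $\mathcal P_s$ and $\mathcal P_w$ be the fields of convergent Puiseux series in $s$ and $w$ at the center of the bidisc. They are algebraically closed. The ring $\mathcal T=\mathcal P_s\otimes_{\mathbb C}\mathcal P_w$ contains every holomorphic germ of finite rank. It is a directed union of coordinate rings $\mathbb C[U]\otimes\mathbb C[V]$, with $U,V$ smooth, irreducible and affine, so it is an integrally closed domain. After a choice of branches, any finitely many of its elements are holomorphic kernels of finite rank on a small bidisc off the axes.

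**Proposition 3.** *Let $F$ be a non-additive holomorphic kernel of finite rank, and let $\mathcal B$ be the ring of elements of $\mathcal T$ that are algebraic over $\mathbb C(F)$.*

*(i) The normalization of a finitely generated subalgebra of $\mathcal B$ containing $F$ is a polynomial ring in one element of $\mathcal B$.*

*(ii) $\mathcal B=\mathbb C[H]$ for some $H$.*

Part (i) is an analogue of the theorem of Zaks (1971) on Dedekind subrings of polynomial rings.

*Proof.* (i) The normalization is the coordinate ring of a smooth affine curve $\Gamma$. It lies in $\mathcal T$, hence in $\mathcal B$ and in some $\mathbb C[U]\otimes\mathbb C[V]$. This gives a dominant morphism $U\times V\to\Gamma$.

Suppose that $\Gamma$ is not the affine line. Its completion then has positive genus or at least two points at infinity. In either case $\Gamma$ carries a nonzero logarithmic form, which we write as $\rho\,dF$ with $0\ne\rho\in\mathbb C(\Gamma)$. By Fact 4, its pullback is the sum of a form on $U$ and a form on $V$. Substituting the Puiseux series gives $\rho F_s\in\mathcal P_s$ and $\rho F_w\in\mathcal P_w$. So $F$ is additive, a contradiction.

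(ii) Choose finitely generated subfields $A_0\subset\mathcal P_s$ and $B_0\subset\mathcal P_w$ over $\mathbb C$ with $F\in A_0\otimes B_0$. Put $\mathcal B_0=\mathcal B\cap(A_0\otimes B_0)$. Its fraction field is finitely generated, being a subfield of a finitely generated field. By (i), this fraction field is $\mathbb C(H_0)$ for some $H_0\in\mathcal B$ with $F\in\mathbb C[H_0]$.

The group $\mathcal G=\mathrm{Aut}(\mathcal P_s/A_0)\times\mathrm{Aut}(\mathcal P_w/B_0)$ acts on $\mathcal T$ with fixed ring $A_0\otimes B_0$. It fixes $F$ and $H_0$, so it preserves $\mathcal B$ and has finite orbits there. Take any finite subset of $\mathcal B$, and adjoin $H_0$ and all conjugates under $\mathcal G$. By (i), the normalization of the resulting algebra is a ring $\mathbb C[H]$, and this ring is $\mathcal G$-stable.

The group acts on $H$ through a finite group of affine maps. After adding a constant to $H$, it acts by multiplication by the $m$th roots of unity, for some $m$. Thus $H^m\in\mathcal B_0\subset\mathbb C(H_0)$, while $H_0$, being invariant, is a polynomial in $H^m$. That polynomial must have degree one:

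$$H^m=\alpha H_0+\beta,\qquad\alpha\ne0.$$

Since $F$ is a polynomial in $H$ and is not additive, $\operatorname{rk}H\ge2$. Now (5) gives

$$[\mathbb C(H):\mathbb C(H_0)]=m\le\operatorname{rk}H_0.$$

Choose the finite subset so that $m$ is maximal. Any other element of $\mathcal B$ lies, together with $H$, in a ring $\mathbb C[H']$ of the same kind. By maximality $H$ has degree one in $H'$, so the element lies in $\mathbb C[H]$. $\square$

**Proposition 4.** *Suppose that C1 and C2 hold and that $\mathcal A$ contains a nonconstant function $\psi_0$. Then there is a non-additive analytic kernel $F:(0,1)^2\to J$ such that $\operatorname{rk}\psi(F)\le r(\psi)$ for every $\psi\in\mathcal A$.*

*Proof.* Write $\psi_0(g(x))=u(g)^\top v(x)$, with $u,v$ continuous and $\mathbb R^r$-valued. The critical points of $\psi_0$ form a countable set. By C1 and continuity, almost all of $S\times I$ is covered by countably many rectangles on each of which $g(x)=\iota(u(g)^\top v(x))$, for an analytic local inverse $\iota$ of $\psi_0$.

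A finite Borel measure on $\mathbb R^r$ can be split as follows. For $k=0,1,\dots,r$ in turn, remove a countable union of $k$-dimensional cells carrying the largest possible remaining mass. This produces countably many pieces, each carried by a cell and giving no mass to cells of smaller dimension.

Apply this to the images of $P$ under $u$ and of Lebesgue measure under $v$, and pass to smaller cells where needed. Almost all of $S\times I$ is then covered by countably many rectangles $S'\times I'$ of positive measure with three properties:

- $u(S')$ and $v(I')$ lie in cells $\mathcal M$ and $\mathcal N$;
- $\Psi(u,v)=\iota(u^\top v)$ is defined on $\mathcal M\times\mathcal N$, and $g(x)=\Psi(u(g),v(x))$ on $S'\times I'$;
- the images $m_1,m_2$ of the measures on $S',I'$ give no mass to cells of dimension smaller than that of $\mathcal M,\mathcal N$, respectively.

By Fact 5, Fubini's theorem and induction, a nonzero analytic function on $\mathcal M^k\times\mathcal N^k$ is nonzero $m_1^k\otimes m_2^k$-almost everywhere. Applying this to minors of order $r(\psi)+1$ gives $\operatorname{rk}\psi(\Psi)\le r(\psi)$ for all $\psi\in\mathcal A$. It is therefore enough to find one $\Psi$ whose restriction to some product of analytic arcs is not additive.

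Suppose there is none. Fix a rectangle and use cube coordinates $(p,q)$ on $\mathcal M\times\mathcal N$. If $\Psi$ depends only on $p$ or only on $q$, the rectangle is additive. Otherwise we may assume $\Psi_{p_1}\Psi_{q_1}\not\equiv0$, and this product is then nonzero almost everywhere. Let $(p^0,q^0)$ be a point where it is nonzero. Near this point define the nonvanishing forms

$$\alpha=\frac{\Psi_{q_1}(p^0,q^0)}{\Psi_{q_1}(p,q^0)}\,d_p\Psi(p,q^0),\qquad\beta=\frac{\Psi_{p_1}(p^0,q^0)}{\Psi_{p_1}(p^0,q)}\,d_q\Psi(p^0,q).$$

Any two tangent vectors of a cube are, up to positive factors, velocities of one cubic arc in the cube. So (2) applies to arbitrary pairs of tangent vectors. Taking the primed ones to be the first coordinate vectors at $p^0$ and $q^0$, we get $d_p\Psi\otimes\beta=\alpha\otimes d_q\Psi$.

Hence $d\Psi=\rho(\alpha+\beta)$ with $\rho\ne0$, and $(d\alpha+d\beta)\wedge(\alpha+\beta)=0$. Separating the terms by their degrees in $dp$ and $dq$ gives $d\alpha\wedge\beta=0$ and $d\beta\wedge\alpha=0$. Both forms are therefore closed. Locally $\alpha=da$, $\beta=db$ and $\Psi=\phi(a(p)+b(q))$ with $\phi$ analytic.

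Countably many such product neighborhoods cover almost all of $\mathcal M\times\mathcal N$. The series is thus piecewise additive, contrary to C2. $\square$

**Proposition 5.** *Let $h=p/q$, with $p,q\in\mathcal A$ and $q\not\equiv0$, satisfy a monic polynomial equation with coefficients in $\mathcal A$. If $q$ has no zeros in $J$, or if C1 holds, then $h\in\mathcal A$.*

*Proof.* The function $h$ is meromorphic and locally bounded, hence analytic. Evaluate $p$, $q$ and the coefficients at $g(x)$, and write the results as bilinear forms in vectors $u(g)$ and $v(x)$. Let $U$ and $V$ be irreducible components of the Zariski closures of $u(S)$ and $v(I)$. The monic equation, with denominators cleared, holds on $U\times V$ by density.

If $q$ is not identically zero on $U\times V$, the rational function $p/q$ is integral over the coordinate ring. By Fact 3 it belongs to $\mathbb C[\tilde U]\otimes\mathbb C[\tilde V]$, where the tildes denote normalizations. Lift each $u(g)\in U$ and each $v(x)\in V$ arbitrarily. This gives a finite-rank kernel on the corresponding block of $S\times I$, equal to $h(g(x))$ wherever $q(g(x))\ne0$. If $q$ vanishes on $U\times V$, the zero kernel has the same property.

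There are finitely many blocks, and we may shrink them to be disjoint. We obtain a kernel of some finite rank $R$ on $S\times I$ that agrees with $h(g(x))$ wherever $q(g(x))\ne0$. This settles the case in which $q$ has no zeros.

Under C1, almost every $g$ satisfies $q(g(x))\ne0$ for almost every $x$. For any $R+1$ such curves, the functions $h(g)$ satisfy a nontrivial linear relation almost everywhere, and by continuity everywhere. Hence $d(h)\le R$. $\square$

**Proposition 6.** *Let $f_t(x)=G(\vartheta_t,x)$, where $G$ is analytic on $\Theta\times I$ and $\vartheta_t$ has a positive density on the open set $\Theta\subset\mathbb R^k$. Suppose that every $y\in J$ is attained by $G$ at an interior point where $\nabla_\vartheta G\ne0$ and $G_x\ne0$. Then every continuous link with $d(\psi)<\infty$ is analytic.*

*Proof.* Near such a point, restrict $\vartheta$ to a suitable line. This gives a kernel $F$ with $F_sF_w\ne0$ and $\psi(F)=\sum_iu_i(s)v_i(w)$, where the $v_i$ are continuous and linearly independent. Choose smooth, compactly supported $e_i$ with $\int e_iv_j=\delta_{ij}$. Then

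$$u_i(s)=\int\psi(F(s,w))e_i(w)\,dw.$$

The substitution $y=F(s,w)$ shows that $u_i$ is smooth. Hence $\psi$ is smooth near the given value. It then satisfies (3), whose solutions are analytic. $\square$

**Theorem 1.** *Suppose that C1 and C2 are satisfied. Then either $\mathcal A$ contains only constants, or there is a nonconstant analytic function $h$ on $J$ with the following properties.*

*(i) An analytic link $\psi$ has $d(\psi)<\infty$ if and only if $\psi=Q(h)$ for a real polynomial $Q$.*

*(ii) The function $h$ is unique up to $h\mapsto\alpha h+\beta$ with $\alpha\ne0$. It is strictly monotone if some element of $\mathcal A$ is.*

*(iii) For every $D<\infty$, the polynomials $Q$ with $d(Q(h))\le D$ have bounded degree.*

*In the setting of Proposition 6, part (i) holds for all continuous links.*

*Proof.* (i) Take a nonconstant $\psi_0\in\mathcal A$ and the kernel $F$ of Proposition 4. Complexify $F$ near a point where $\psi_0'(F)\ne0$. The kernel $F_0=\psi_0(F)$ is non-additive and has finite rank. For $\psi\in\mathcal A$, the germ $\psi(F)=(\psi\circ\psi_0^{-1})(F_0)$ has finite rank, so it is algebraic over $\mathbb C(F_0)$ by Proposition 2.

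By Proposition 3(ii), the map $\psi\mapsto\psi(F)$ sends $\mathcal A_{\mathbb C}=\mathcal A+i\mathcal A$ into a ring $\mathbb C[H]$. The map is injective, since the links are analytic and $F$ is not constant. Now $\mathbb C[H]$ is a finite module over $\mathbb C[F_0]$, and so is every submodule. Thus $\mathcal A_{\mathbb C}$ is finitely generated. By Proposition 3(i), its normalization is $\mathbb C[h_1]$ for some $h_1$ in its fraction field.

Complex conjugation preserves this ring, so $\bar h_1$ is an affine function of $h_1$. At least one of $\operatorname{Re}h_1$ and $\operatorname{Im}h_1$ is therefore a generator. Call it $h$. Taking real and imaginary parts shows that $h$ is a quotient of elements of $\mathcal A$ and is integral over $\mathcal A$. Proposition 5 gives $h\in\mathcal A$. Since $\mathcal A\subset\mathbb C[h]$ consists of real functions, $\mathcal A=\mathbb R[h]$.

(ii) Two generators are polynomials in each other, necessarily of degree one. If $Q(h)$ is injective, so is $h$.

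(iii) Suppose that polynomials $Q_k$ have degrees tending to infinity and $d(Q_k(h))\le D$. Put $F_1=h(F)$, so that $\operatorname{rk}Q_k(F_1)\le D+1$. Work near a point where neither partial derivative of $F_1$ vanishes. Along a subsequence, each $Q_k$ solves an equation (3) for $F_1$ with the same order $m$.

Let $\kappa\in\mathbb C^{2m}$ collect the constants $c_j$ and the initial values, and let $\phi_\kappa$ be the corresponding solution. These solutions are holomorphic on a common disc, and their Taylor coefficients are polynomials in $\kappa$. Let $\Pi$ be the Zariski closure of the parameters of the $Q_k$.

The rank of a holomorphic germ is the rank of its matrix of Taylor coefficients. Hence the condition $\operatorname{rk}\phi_\kappa(F_1)\le D+1$ is Zariski closed, and it holds throughout $\Pi$. By Proposition 2, $\phi_\kappa$ is algebraic for every $\kappa\in\Pi$. So $\Pi$ is the increasing union of the Zariski closed sets

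$$\Pi_N=\{\kappa\in\Pi:\ y^i\phi_\kappa(y)^j,\ 0\le i,j\le N,\text{ are linearly dependent}\}.$$

Fact 1, applied to each component, gives $\Pi=\Pi_N$ for some $N$. A polynomial in $(y,Y)$ that vanishes on the graph of $Q_k$ is divisible by $Y-Q_k(y)$. Therefore $\deg Q_k\le N$, a contradiction.

The last assertion follows from Proposition 6. $\square$

For example, under C1 and C2 the curves $\sqrt{f_t}$ and $\sqrt{f_t+\epsilon}$, with $\epsilon>0$, are never both finite dimensional, since $Q_2^2-Q_1^2=\epsilon$ has no nonconstant polynomial solutions. Neither are $\log f_t$ and $\log(f_t+\epsilon)$, since those links are algebraically independent. Example (4) shows that C2 cannot be omitted. For powers, neither condition is needed.

**Theorem 2.** *Suppose that $f_t$ is a positive continuous density and that $S$ is infinite. If $\Lambda$ is not empty, the following hold.*

*(i) $\Lambda=\{c,2c,3c,\dots\}$ for a unique $c\in\mathbb R$. In particular, $0\in\Lambda$ implies $\Lambda=\{0\}$.*

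*(ii) If $c\ne0$, then $r_{kc}\ge k+1$ and $d_{kc}\ge k$ for all $k\ge1$.*

*(iii) If $d_1<\infty$ and the scores of $f_t$ in (1) have a joint density, then $c=1$.*

*Every real $c$ occurs, and for every $c\ne0$ the rank bounds in (ii) are attained.*

*Proof.* We first claim that, if $\alpha,\beta\in\Lambda$ and $\alpha\ne0$, then

$$\beta/\alpha=b/a\quad\text{for integers }1\le a<r_\alpha,\ \ 1\le b<r_\beta.\tag{11}$$

Write $g(x)^\alpha=\ell_g(v(x))$, where $v:I\to\mathbb R^{r_\alpha}$ is continuous and $\ell_g$ is a linear form. Distinct densities are not proportional, so the points $[\ell_g]$ of complex projective space are distinct. Choose an infinite $S'\subset S$ for which these points have an irreducible Zariski closure.

Choose $g_1,\dots,g_m\in S'$, with $m\le r_\beta$, whose $\beta$-transforms span those of $S'$. Choose also two distinct elements $g',g''\in S'$. Let $O\supset v(I)$ be the open set where the forms of these $m+2$ densities are positive.

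Call $E\subset O$ *large* if $\ell_{g'}/\ell_{g''}$ takes uncountably many values on $E\cap v(I)$. By the intermediate value theorem, $O$ is large. If a countable union is large, so is one of its members. Hence there is a large cell $\mathcal N\subset O$ of least dimension.

Suppose first that $\gamma=\beta/\alpha\ne0$. For $g\in S'$, write $g^\beta=\sum_jc_jg_j^\beta$ and put $k_g=\sum_jc_j\ell_{g_j}^\gamma$. This function is analytic on $O$ and equals $\ell_g^\gamma>0$ on $v(I)$. Some component of $\mathcal N\cap\{\ell_g>0\}$ is large. By Fact 5 and minimality, $k_g=\ell_g^\gamma$ on the whole of that component. Analytic continuation gives

$$\ell_g\,dk_g=\gamma\,k_g\,d\ell_g\quad\text{on }\mathcal N.$$

If $\beta=0$, the same argument with $k_g=\sum_jc_j\log\ell_{g_j}$ gives $\ell_g\,dk_g=d\ell_g$.

Restrict these identities to an analytic arc in $\mathcal N$ through two points of $v(I)$ at which $\ell_{g'}/\ell_{g''}$ differs. The restrictions of the $\ell_g$ are nonzero, as are those of the $k_g$ when $\beta\ne0$. If the former lay on finitely many lines, irreducibility would place them on one line, contrary to the choice of the arc. After complexification, Proposition 1(ii) excludes $\beta=0$, and Proposition 1(i) gives (11).

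(i) If $\Lambda=\{0\}$, take $c=0$. Otherwise fix a nonzero $\alpha\in\Lambda$. By (11), $\Lambda$ consists of positive integer multiples of $\alpha/(r_\alpha-1)!$. The group generated by $\Lambda$ is therefore $c\mathbb Z$, where we give $c$ the sign of $\alpha$. Since $\Lambda$ is closed under addition, $c=\lambda-\lambda'$ for some $\lambda,\lambda'\in\Lambda$. Now $y^c=y^\lambda/y^{\lambda'}$, and $(y^c)^{\alpha/c}\in\mathcal A$. Proposition 5 gives $c\in\Lambda$, and (i) follows.

(ii) Apply (11) with $\alpha=c$ and $\beta=kc$.

(iii) Take $\alpha=1$ and $v=(\mu,\varphi_1,\dots,\varphi_{d_1})$. The points $[\ell_g]$ are Zariski dense in projective space, so we may take $S'=S$. Their restrictions to the arc are dense in the projective space they span. The last assertion of Proposition 1(i) shows that every $\beta\in\Lambda$ is a positive integer.

Finally, let $\vartheta_t$ be uniform on $[0,1]$ and $I=[0,1]$. The density $f_t(x)\propto e^{\vartheta_tx}$ has $c=0$. For $\lambda\ne0$, the density $f_t(x)\propto(1+\vartheta_tx)^{1/\lambda}$ has $r_{k\lambda}=k+1$. Since $r_\lambda=2$, part (ii) forces $c=\lambda$. $\square$

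In particular, under the hypotheses of Theorem 2, a series with $d_1<\infty$ has $c=1/k$ for an integer $k\le d_1$. Its square root is finite dimensional exactly when $k$ is even, and its logarithm never is.

## 6 Application to dimension estimation

Let $\hat f_1,\dots,\hat f_n$ be estimates of the densities, for instance wavelet estimates truncated to a fixed range. Put $T_\lambda(y)=(y^\lambda-1)/\lambda$, with $T_0=\log$, and $Y_t=T_\lambda(\hat f_t)$. For a fixed $p\ge1$, let $\hat\theta_1(\lambda)\ge\hat\theta_2(\lambda)\ge\cdots$ be the eigenvalues of $\sum_{k=1}^p\hat M_k\hat M_k^*$, where

$$\hat M_k(x,x')=\frac1{n-p}\sum_{t=1}^{n-p}\{Y_t(x)-\bar Y(x)\}\{Y_{t+k}(x')-\bar Y(x')\}.$$

They can be computed from wavelet coefficients as in Fonseca and Pinheiro (2018). We use the threshold rule of Bathia et al. (2010),

$$\hat d_\lambda=\#\{j:\hat\theta_j(\lambda)>\epsilon_n\}.$$

Given an integer $D$, let $\hat c$ be a point of least absolute value in $\{\lambda:\hat d_\lambda\le D\}$, or zero if this set is empty.

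**Corollary 1.** *Suppose that $f_t$ is a positive continuous density, that $S$ is infinite, and that the following conditions hold.*

***C3.** The series is ergodic, all $f_t$ and $\hat f_t$ take values in one compact subset of $(0,\infty)$, and $n^{-1}\sum_t\|\hat f_t-f_t\|_{L^2}^2=o_p(\epsilon_n)$, where $\epsilon_n\downarrow0$.*

***C4.** $\mathrm{Cov}\{G(f_1),G(f_2)\}>0$ for every bounded measurable $G$ for which $G(f_1)$ is not almost surely constant.*

*Then, in probability:*

*(i) $\hat d_\lambda\to d_\lambda$ for $\lambda\in\Lambda$, and $\hat d_\lambda\to\infty$ for every other $\lambda$;*

*(ii) $\hat c\to c$, provided that $\Lambda$ is not empty and $D\ge d_c$.*

By the Hermite expansion, C4 holds when $f_t$ is a function of the current values of independent stationary Gaussian AR(1) processes with positive coefficients.

*Proof.* Put $M=(M_1,\dots,M_p)$, so that $K=MM^*$, and define $\hat M$ in the same way. By C4, $M_1^*a=0$ implies that $\langle a,T_\lambda(f_t)\rangle$ is almost surely constant. Conversely, such an $a$ is annihilated by every $M_k^*$. Hence the eigenvalue $\theta_j(\lambda)$ of $K$ is positive exactly when $j\le d_\lambda$.

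Let $\tilde M$ be $\hat M$ computed from the true densities, and restrict $\lambda$ to a compact set. By C3 and the Cauchy–Schwarz inequality, $\|\hat M-\tilde M\|=o_p(\epsilon_n^{1/2})$ uniformly in $\lambda$. The ergodic theorem gives $\tilde M\to M$ for each $\lambda$. This convergence is uniform, because both operators are Lipschitz in $\lambda$ with a deterministic constant. Thus $\hat\theta_j\to\theta_j$ uniformly in probability, and $\theta_j$ is continuous.

If $d_\lambda<\infty$, then $\tilde M$ has rank at most $d_\lambda$, so $\hat\theta_{d_\lambda+1}(\lambda)=o_p(\epsilon_n)$. This proves (i).

For (ii), part (i) gives $\hat d_c\le D$, and hence $|\hat c|\le|c|$, with probability tending to one. Fix $\eta>0$. By Theorem 2(i), $\theta_{D+1}$ is positive on the compact set $\{|\lambda|\le|c|,\ |\lambda-c|\ge\eta\}$. Uniform convergence excludes $\hat c$ from that set with probability tending to one. $\square$

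## 7 Discussion

Finite dimensionality is an assumption about a scale as well as about a time series. Under C1 and C2, it singles out one analytic link, up to affine maps, and the other admissible links are its polynomials. Theorem 1 uses neither positivity nor the unit integral, so it also applies to curves such as fertility rates. For densities, the models for $f_t$, $\sqrt{f_t}$ and $\log f_t$ are compatible only in the ways listed in Theorem 2. Under the conditions of Corollary 1, a wrong exponent makes the estimated dimension diverge.

The results concern exact dimension, and do not rule out good low-dimensional approximations on other scales. The estimator requires the error in each curve to vanish on average, since a nonlinear link does not preserve additive noise. We have not obtained an explicit degree bound in Theorem 1(iii), and we treat merely continuous links only in the setting of Proposition 6. Transformations that do not act pointwise, such as the log quantile density, are not covered.

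## References

Bathia, N., Yao, Q., Ziegelmann, F. (2010). Identifying the finite dimensionality of curve time series. *Annals of Statistics*, 38, 3352–3386.

Borel, A. (1991). *Linear Algebraic Groups*, 2nd ed. Springer.

Box, G. E. P., Cox, D. R. (1964). An analysis of transformations. *Journal of the Royal Statistical Society B*, 26, 211–252.

Cheng, X., Di Scala, A. J., Yuan, Y. (2017). Kähler submanifolds and the Umehara algebra. *International Journal of Mathematics*, 28, 1750027.

Coppersmith, D., Davenport, J. (1991). Polynomials whose powers are sparse. *Acta Arithmetica*, 58, 79–87.

Deligne, P. (1971). Théorie de Hodge, II. *Publications Mathématiques de l'IHÉS*, 40, 5–57.

Fonseca, R. V., Pinheiro, A. (2018). Wavelet estimation of the dimensionality of curve time series. arXiv:1809.00737.

Guillot, D., Khare, A., Rajaratnam, B. (2017). Preserving positivity for rank-constrained matrices. *Transactions of the American Mathematical Society*, 369, 6105–6145.

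Hall, P., Vial, C. (2006). Assessing the finite dimensionality of functional data. *Journal of the Royal Statistical Society B*, 68, 689–705.

Horta, E., Ziegelmann, F. (2018). Dynamics of financial returns densities: A functional approach applied to the Bovespa intraday index. *International Journal of Forecasting*, 34, 75–88.

Hron, K., Menafoglio, A., Templ, M., Hrůzová, K., Filzmoser, P. (2016). Simplicial principal component analysis for density functions in Bayes spaces. *Computational Statistics & Data Analysis*, 94, 330–350.

Huang, X., Yuan, Y. (2015). Submanifolds of Hermitian symmetric spaces. In *Analysis and Geometry*, 197–206. Springer.

Iitaka, S. (1982). *Algebraic Geometry*. Springer.

Kokoszka, P., Miao, H., Petersen, A., Shang, H. L. (2019). Forecasting of density functions with an application to cross-sectional and intraday returns. *International Journal of Forecasting*, 35, 1304–1317.

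Levi-Civita, T. (1913). Sulle funzioni che ammettono una formula d'addizione del tipo $f(x+y)=\sum X_i(x)Y_i(y)$. *Rendiconti della Reale Accademia dei Lincei*, 22, 181–183.

Lyu, Q., Fu, X. (2022). Provable subspace identification under post-nonlinear mixtures. *Advances in Neural Information Processing Systems*, 35. arXiv:2210.07532.

Park, J. (2026). Finite-rank rigidity and Nash-curve discreteness for correlation potentials. arXiv:2610.40475.

Petersen, A., Müller, H.-G. (2016). Functional data analysis for density functions by transformation to a Hilbert space. *Annals of Statistics*, 44, 183–218.

Pinheiro, A., Vidakovic, B. (1997). Estimating the square root of a density via compactly supported wavelets. *Computational Statistics & Data Analysis*, 25, 399–415.

Scheffé, H. (1959). *The Analysis of Variance*. Wiley.

Umehara, M. (1988). Diastases and real analytic functions on complex manifolds. *Journal of the Mathematical Society of Japan*, 40, 519–539.

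Zaks, A. (1971). Dedekind subrings of $k[x_1,\dots,x_n]$ are rings of polynomials. *Israel Journal of Mathematics*, 9, 285–289.

Zhang, X., Ji, D. (2022). Umehara algebra and complex submanifolds of indefinite complex space forms. arXiv:2211.01196.
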